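# The Value of Planning in Blind Search for a Random Walk on a Toroidal Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a partially observed stochastic shortest path problem in which a pursuer inspects one freely chosen cell of an $N\times N$ toroidal grid per stage and learns only whether the target is there. The target starts uniformly and ignores the pursuer. At each stage it attempts, with probability $\gamma$, a uniform step in its $3\times3$ neighborhood. Random guessing finds it in $N^2$ stages on average. We prove that, for large $N$ and uniformly in $\gamma\in(0,1]$, an optimal policy saves a fraction of order $\min\{1,\,1/(\gamma\log^2N)\}$ of this cost. The optimal cost is asymptotic to $N^2/2$ if $\gamma\log^2N\to0$, and to $N^2$ if $\gamma\log^2N\to\infty$. Sweeps in a recursive, space-filling order achieve the optimal order of saving. When $\gamma=N^{-o(1)}$, the myopic policy, which always inspects the most probable cell, collects only a vanishing part of that saving.

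## 1 Introduction

Patek [14] illustrates his theory of partially observed stochastic shortest path problems with the search for a target that walks randomly on an $N\times N$ grid. His baseline policy is myopic, and he argues that a good policy should look further ahead. His computations support this for $N=6$, but larger grids were out of reach. We ask how much looking ahead is worth on a large grid.

In Patek's example, looking ahead can serve three purposes: aiming a noisy sensor, herding a target that dodges the searched cell, and arranging that new inspections do not duplicate old ones. We isolate the third. We remove the sensor and the dodging, give all cells equal weight, and let the grid wrap around. We also add a mobility parameter $\gamma$, with $\gamma=1$ corresponding to Patek's walk.

Let $n=N^2$. A motionless target can be found in $(n+1)/2$ stages on average, whereas random guessing needs $n$. Write $J^*$ for the optimal cost from the uniform prior, $J_{\mu_0}$ for the myopic cost, and

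$$\varepsilon=\min\Big\{1,\ \frac1{\gamma\log^2N}\Big\}.$$

Our main result (Propositions 1 and 2) is that, for all large $N$ and all $\gamma\in(0,1]$,

$$c\,\varepsilon n\ \le\ n-J^*\ \le\ C\,\varepsilon n, \tag{1}$$

where $c$ and $C$ are positive absolute constants. Moreover, $J^*\sim n/2$ when $\gamma\log^2N\to0$. Systematic search therefore loses its advantage when the target moves about once in every $\log^2N$ stages.

We also prove that $n-J_{\mu_0}=o(\varepsilon n)$ when $\gamma=N^{-o(1)}$ (Proposition 3). At $\gamma=1$, the myopic policy thus loses $\Theta(N^2/\log^2N)$ stages. At $\gamma=1/\log^3N$, it is asymptotically twice as expensive as an optimal policy.

### 1.1 Related Literature

The benchmark $n$ comes from Koopman's random search law [10], under which the probability of no detection in $H$ stages is about $e^{-H/n}$. That law describes a pursuer who spreads effort at random. Proposition 2 shows that, in our model with fixed $\gamma$, it is asymptotically a bound on every policy.

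Optimal search for a Markovian target goes back to Pollock [15], who treated two cells. Brown [5] characterized optimal plans for divisible effort and compared them with incrementally optimal plans. Mangel [11] obtained formal asymptotics for a slowly diffusing target and a prescribed search path. Kehagias, Mitsche, and Prałat [9] estimated capture times for an invisible random walker on grids and other graphs, with pursuers who must travel along edges. Freely chosen inspections have been studied against an adversarial target, for example by Bernshteyn and Lee [3]. The general theory, which begins with [2, 14], now includes approximation algorithms for partially observed problems with positive costs [6, 8]. None of these works determines the saving in (1). To our knowledge, the limit $J^*/n\to1$ for fixed $\gamma$ is also new.

Several of our tools have antecedents. The sweep order is Morton's [13]. Our measure of duplication comes from the harmonic mean formula for the probability of a union (see Aldous [1]). Lemma 3 concerns an inverse Hölder condition of exponent $1/2$, and Besicovitch and Schoenberg [4] studied related conditions for plane arcs. Its proof sums isoperimetric inequalities over intervals of labels, an idea from the theory of optimal numberings (Harper [7], Mitchison and Durbin [12]).

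### 1.2 Outline

Section 2 defines the model and constructs a policy that achieves the saving in (1). Section 3 proves that no policy saves more, up to a constant factor. Section 4 analyzes the myopic policy and the row-by-row sweep, and shows that Patek's dodging rule changes the answer. Section 5 summarizes the results.

## 2 Formulation

The following holds throughout, except in Section 4.3.

**Assumption A** *The target moves on $S=(\mathbb Z/N\mathbb Z)^2$, and its initial position $X_0$ is uniform. Its increments are independent of one another and of $X_0$. Each increment is zero with probability $1-\gamma$ and is otherwise drawn uniformly from $\{-1,0,1\}^2$, where $0<\gamma\le1$. At stage $t=1,2,\dots$ the pursuer pays one unit and selects any cell $u_t\in S$. The process terminates if $X_t=u_t$. The pursuer observes only whether termination has occurred.*

Since there is only one nonterminal observation, a deterministic policy produces a fixed sequence $u_1,u_2,\dots$. We extend $X_t$ to a stationary walk indexed by all integers, and call the event $X_t=u_t$ an *encounter*. If $\tau$ is the stage of the first encounter, the cost of the policy is

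$$J=\mathbf E\tau=\sum_{H\ge0}\mathbf P(\tau>H).$$

Let $J^*$ be the infimum of $J$. A randomized policy is a mixture of sequences, so randomization does not lower this infimum.

The myopic policy $\mu_0$ chooses $u_t$ to maximize $\mathbf P(X_t=u_t\mid\tau\ge t)$, breaking ties arbitrarily. This maximum is at least $1/n$. On the other hand, $\mathbf P(\tau=t)\le1/n$ under every policy. Hence

$$(n+1)/2\le J^*\le J_{\mu_0}\le n. \tag{2}$$

We write $|\cdot|$ for the sup-norm in the plane and for the distance it induces on a torus. For finite sets it denotes cardinality. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Asymptotic statements refer to $N\to\infty$, with $\gamma$ allowed to depend on $N$.

### 2.1 Transition Probabilities

Let $\bar p_r$ be the law in $\mathbb Z^2$ of the sum of $r$ increments, let $p_r$ be its projection to $S$, and put $\ell_r=\sqrt{1+\gamma r}$.

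**Lemma 1** *For $r\ge1$ the following hold.*

1. *We have $\bar p_r(z)\le C\ell_r^{-2}e^{-|z|/\ell_r}$. If $z\ne0$, the right side may be multiplied by $\min\{1,\gamma r\}$. Both bounds also hold for $p_r$ when $r\le n$.*
2. *For each $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ such that $p_r(z)\ge c_\kappa/(\gamma r)$ whenever $\gamma r\ge C_\kappa$ and $|z|\le\kappa\sqrt{\gamma r}$.*
3. *We have $\sum_z|z|^2\bar p_r(z)\le2\gamma r$.*

**Proof.** For Part 1, choose $\theta$ along a coordinate axis with $|\theta|=1/\ell_r$ and $\theta\cdot z=|z|/\ell_r$. Reweight each increment $y$ by $e^{\theta\cdot y}$. The normalizing factor is

$$\phi=1+\tfrac23\gamma(\cosh|\theta|-1)\le e^{\gamma/\ell_r^2},$$

so $\phi^r\le e$. The reweighted increment has mass at least $c$ at zero, and at least $c\gamma$ at each of $(1,0)$ and $(0,1)$. Its characteristic function therefore has modulus at most $e^{-c\gamma|\xi|^2}$ for $\xi\in[-\pi,\pi]^2$. By Fourier inversion, the reweighted $r$-step probabilities are at most $C\ell_r^{-2}$. Away from zero they are also at most $C\gamma r$, since some increment must be nonzero. Undoing the reweighting multiplies them by $\phi^re^{-|z|/\ell_r}$, which proves both bounds for $\bar p_r$.

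For a shortest representative $z$ of a point of $S$, and for $h\in\mathbb Z^2$, we have $|z+Nh|\ge|z|+(|h|-1)N$. Thus

$$\sum_{v\equiv z\ (\mathrm{mod}\ N)}e^{-|v|/L}\le Ce^{-|z|/L},\qquad 0<L\le12N. \tag{3}$$

Since $\ell_r\le2N$ for $r\le n$, the bounds pass to $p_r$.

For Part 2, when $\gamma r$ is large the number of attempted steps lies in $[\gamma r/2,2\gamma r]$ with probability at least $1/2$. Condition on this number and apply the local central limit theorem for uniform steps on $\{-1,0,1\}^2$.

Part 3 holds because each coordinate has variance $2\gamma r/3$. **Q.E.D.**

### 2.2 Dyadic Sweeps

Fix an integer $K$ with $2\le K\le N$, and put $m=K^2$ and $\lambda=m/n$. To each index $i\in\{0,\dots,K-1\}^2$ associate the cell $\lfloor Ni/K\rfloor$, rounding coordinatewise. Order the indices so that, for every half-open dyadic subsquare of $[0,1)^2$, those with $i/K$ in the subsquare are consecutive. This is achieved by listing the four quadrants in turn and proceeding recursively within each. We call the resulting list of cells $v_1,\dots,v_m$ a *dyadic sweep* of density $\lambda$.

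**Lemma 2** *A dyadic sweep satisfies*

$$\sum_{s<t}p_{t-s}(v_t-v_s)\le\vartheta\lambda m,\qquad\text{where }\ \vartheta=C\sqrt{\gamma\lambda}\,\log N.$$

**Proof.** Put $r_j=4^{1-j}m$. Every lag $t-s$ belongs to $[r_j,4r_j)$ for some $j$ with $2\le j\le1+\lceil\log_2K\rceil$. Fix $j$. A dyadic square of side $2^{-j}$ contains at most $\max\{1,r_j\}$ indices, and they are consecutive. So two indices whose lag belongs to $[r_j,4r_j)$ lie in different squares of this size.

Classify these pairs by the difference $h\ne0$ of their indices in $(\mathbb Z/K\mathbb Z)^2$. Each coordinate cycle is cut into at most $2^j$ arcs, so at most $2^{j+1}K|h|$ pairs have difference $h$. The corresponding cells are at distance at least $\lfloor|h|N/K\rfloor\ge|h|/(2\sqrt\lambda)$.

With $\ell=\sqrt{1+\gamma r_j}$, Lemma 1 bounds the contribution of these pairs by

$$C2^jK\,\frac{\min\{1,\gamma r_j\}}{\ell^2}\sum_{h\in\mathbb Z^2}|h|\,e^{-|h|/(4\ell\sqrt\lambda)}\ \le\ C2^jK\min\{1,\gamma r_j\}\,\ell\,\lambda^{3/2}.$$

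Here we used $\sum_h|h|e^{-|h|/L}\le CL^3$, which holds for all $L>0$. Since $\min\{1,\gamma r_j\}\ell\le\sqrt{2\gamma r_j}$, the contribution is at most $Cm\sqrt\gamma\,\lambda^{3/2}$. Now sum over $j$. **Q.E.D.**

**Proposition 1** *Under Assumption A the following are true.*

1. *There is an absolute $N_0$ such that $J^*\le n(1-c\varepsilon)$ for all $N\ge N_0$ and all $\gamma\in(0,1]$.*
2. *If $\gamma\log^2N\to0$, then $J^*/n\to1/2$.*

**Proof.** Repeat a dyadic sweep indefinitely, translating each repetition by an independent uniform element of $S$. Whatever has happened before a repetition, the target's position relative to the new translation is uniform. By Bonferroni's inequality and Lemma 2, the first $t$ stages of the repetition succeed with conditional probability at least $t/n-\vartheta\lambda^2$.

The cost of this policy is the mean number of stages used in a repetition, divided by the probability that a repetition succeeds. Provided $\vartheta\lambda<1$, we obtain

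$$J^*\le\frac{\sum_{t=0}^{m-1}(1-t/n+\vartheta\lambda^2)}{\lambda-\vartheta\lambda^2}=n\,\frac{1-(m-1)/(2n)+\vartheta\lambda^2}{1-\vartheta\lambda}. \tag{4}$$

For Part 1, take $K=\lfloor c_0N\sqrt\varepsilon\rfloor$, with $c_0\le1$ small enough that $\vartheta\le1/16$. For large $N$ we have $K\ge2$ and $\lambda\ge c\varepsilon$. Since $(m-1)/(2n)\ge3\lambda/8$, the right side of (4) is at most $n(1-\lambda/4)$.

For Part 2, take $K=N$. Then $\lambda=1$ and $\vartheta\to0$, so the result follows from (2) and (4). **Q.E.D.**

## 3 Analysis of Arbitrary Policies

We now fix a sequence $u_1,u_2,\dots$ and a horizon $H\ge1$, and put $\sigma=H/n$. Only encounters at stages $1,\dots,H$ are counted.

The proof compares two effects. To improve on random search, the pursuer must concentrate inspections in space and time (Lemmas 5 and 6). But concentration beyond a density of order $1/(\gamma\log^2N)$ produces repeated encounters, which are wasted (Lemmas 3 and 4). We will find a time scale at which the waste cancels all but a small part of the gain.

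### 3.1 A Packing Inequality

For an integer $d\le n$, a *$d$-cluster* is a set $A$ of stages with two properties. It is contained in an interval of $d$ consecutive stages, and the cells $u_t$, $t\in A$, have representatives in a single half-open, axis-parallel square of side $\sqrt{\gamma d}$ in the plane. Within a cluster, $\|u_s-u_t\|$ denotes the sup-norm distance between these representatives. It is at least the torus distance $|u_s-u_t|$.

**Lemma 3** *The following hold.*

1. *If $v_1,\dots,v_m$ lie in a planar square of side $R\ge2$, and $|v_i-v_j|\ge\sqrt{|i-j|}$ for all $i,j$, then $m\le CR^2/\log^2R$.*
2. *Let $a\ge1$ be an integer, let $\kappa\ge1$, and let $A$ be a $d$-cluster with $d\ge4\kappa^2a$. If $\|u_s-u_t\|\ge\kappa\sqrt{\gamma|t-s|}$ for all $s,t\in A$ with $|t-s|\ge a$, then*
$$|A|\le\frac{Cd}{\kappa^2\log^2(d/(\kappa^2a))}.$$

**Proof.** Divide the square into the Euclidean Voronoi cells $V_1,\dots,V_m$ of the points. Let $\Gamma_{ij}$ be the length of the edge shared by $V_i$ and $V_j$, or zero if there is none. The triangle with this edge as base and $v_i$ as apex has height at least $|v_i-v_j|/2$. For fixed $i$, these triangles lie in $V_i$ and have disjoint interiors. Hence

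$$\operatorname{area}(V_i)\ge\tfrac14\sum_{j\ne i}\Gamma_{ij}\sqrt{|i-j|}. \tag{5}$$

For an interval $I$ of indices, let $V_I=\bigcup_{i\in I}V_i$. Its boundary inside the square has length $\Gamma(I)=\sum_{i\in I,\,j\notin I}\Gamma_{ij}$. Define $\beta(h)$ so that $h\beta(h)$ is the least area of $V_I$ over intervals of length $h$.

If $|I|=h\le m/3$, the complement of $I$ also contains an interval of length $h$. So both $V_I$ and its complement have area at least $h\beta(h)$. The relative isoperimetric inequality says that a boundary dividing a square into two parts has length at least $c$ times the square root of the smaller area. Thus

$$\Gamma(I)\ge c\sqrt{h\beta(h)}. \tag{6}$$

At most $\min\{h,|i-j|\}$ intervals of length $h$ contain $i$ but not $j$, and $\sum_{h\ge1}h^{-3/2}\min\{h,r\}\le4\sqrt r$. For any interval $I'$ of length $k$, inequality (5) therefore gives

$$\sum_{I\subset I'}|I|^{-3/2}\,\Gamma(I)\le4\sum_{i\in I'}\sum_{j\ne i}\Gamma_{ij}\sqrt{|i-j|}\le16\operatorname{area}(V_{I'}).$$

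The interval $I'$ has at least $2k/3$ subintervals of each length $h\le k/3$. Using (6), we obtain an absolute $c_1>0$ such that

$$\beta(k)\ge c_1\sum_{h\le k/3}\frac{\sqrt{\beta(h)}}h. \tag{7}$$

Also $\beta(k)\ge\pi/16$, because every Voronoi cell contains a quarter disc of radius $1/2$.

Choose $k_0$ so that $\sum_{h\le k/3}(\log h)/h\ge\frac14\log^2k$ for $k>k_0$. Choose an absolute $c_2\in(0,c_1^2/16]$ so that $\beta(k)\ge c_2\log^2k$ for $k\le k_0$. Induction with (7) extends this bound to all $k\le m$. In particular, $R^2=m\beta(m)\ge c_2m\log^2m$. This proves Part 1 when $m\ge R$, and the case $m<R$ is immediate.

For Part 2, keep every $a$-th element of $A$, starting with the first, and divide the representatives by $\kappa\sqrt{\gamma a}$. Part 1 applies with $m\ge|A|/a$ and $R^2=d/(\kappa^2a)$. **Q.E.D.**

### 3.2 Repeated Encounters

Let $Y_r(t)$ be the number of encounters at stages $s$ with $|s-t|\le r$. Define

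$$\nu_r(t)=\mathbf E\big[1/Y_r(t)\mid X_t=u_t\big],\qquad e(r)=\frac1H\sum_{t=1}^H\big(1-\nu_r(t)\big).$$

Thus $\nu_r(t)$ is the credit that stage $t$ receives when nearby encounters share credit equally. The quantity $e(r)$ measures wasted effort. It lies in $[0,1]$ and is nondecreasing in $r$.

Given integers $a<b$ and a number $\eta\in(0,1/4]$, put $\Delta(t)=\nu_a(t)-\nu_b(t)\ge0$. Call stage $t$ *fresh* if $\nu_b(t)\ge2\eta$. A fresh stage satisfies

$$\mathbf P\big(Y_b(t)\le1/\eta\mid X_t=u_t\big)\ge\eta. \tag{8}$$

**Lemma 4** *There is an absolute $C_1$ with the following property. Suppose that $\gamma a\ge1$ and $b=4^ka\le n$, where $k$ is an integer with $2^{k/2}\ge C_1/\eta$. If $2^ka\le d\le b$, then every $d$-cluster $A$ of fresh stages satisfies*

$$|A|^2\le C\gamma d\sum_{t\in A}\Big(\eta^{-5}\Delta(t)+\frac1{\gamma k^2}\Big).$$

**Proof.** We may assume that $A$ is nonempty. Let $\bar\Delta$ be the mean of $\Delta$ over $A$, and let $A_1=\{t\in A:\Delta(t)\le2\bar\Delta\}$. Then $|A_1|\ge|A|/2$.

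Subdivide the square of the cluster dyadically. Call a dyadic subsquare $Q$ *sparse* if fewer than $|A|\operatorname{area}(Q)/(4\gamma d)$ stages of $A_1$ have their cells in $Q$. The maximal sparse squares are disjoint, so they account for at most $|A|/4$ stages of $A_1$. Let $A_2$ consist of the remaining stages of $A_1$, so that $|A_2|\ge|A|/4$.

For $t\in A_2$ and $0<r\le d$, consider the dyadic square containing $u_t$ whose side lies in $(\sqrt{\gamma r}/2,\sqrt{\gamma r}]$. It is not sparse, and so

$$\big|\{w\in A_1:\|u_w-u_t\|\le\sqrt{\gamma r}\}\big|\ge\frac{|A|\,r}{16d}. \tag{9}$$

Put $a'=\lceil2^{k/2}a\rceil$. Say that stages $s$ and $t$ *conflict* if $|t-s|\ge a'$ and $\|u_s-u_t\|\le\sqrt{\gamma|t-s|}$. Suppose first that no two stages of $A_2$ conflict. Since $d/a'\ge2^{k/2-1}\ge4$, Lemma 3 with $\kappa=1$ gives $|A|\le Cd/k^2$, and we are done.

Otherwise, choose $t\in A_2$ that conflicts with some stage of $A_1$. Among the stages $s\in A_1$ that conflict with $t$, choose one for which $r=|t-s|$ is largest. Let $G$ be the set in (9) for this $t$ and $r$. By maximality, $|w-t|\le r$ for every $w\in G$.

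Each $w\in G$ differs by at least $r/2$ from one of $s$ and $t$. Hence there are $t'\in\{s,t\}$ and $G'\subset G$, with all of $G'$ on the same side of $t'$ in time, such that

$$|G'|\ge\frac{|A|\,r}{64d},\qquad \frac r2\le|w-t'|\le2r,\qquad |u_w-u_{t'}|\le2\sqrt{\gamma r}\quad(w\in G'). \tag{10}$$

The law of the walk and the definition of $\nu_r$ are invariant under time reversal. We may therefore assume that $G'$ precedes $t'$.

Condition on $X_{t'}=u_{t'}$, and define the event

$$E=\big\{Y_a(t')\le1/\eta,\ \ |X_{t'-a}-u_{t'}|\le\sqrt{\gamma r}\big\}.$$

We have $r\ge a'\ge C_1a/\eta$. By (8) and Part 3 of Lemma 1, the conditional probability of $E$ is at least $\eta-2a/r\ge\eta/2$, provided $C_1\ge4$.

For $w\in G'$, let $E_w$ be the event that $X_w=u_w$ and that at most $1/\eta$ encounters occur in $[w-b,w]$. The event $E$ is determined by the path from time $t'-a$ onward. Condition further on such a path belonging to $E$, and let $y=X_{t'-a}$.

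The lag $r'=t'-a-w$ lies in $[r/4,2r]$. Also $|u_w-y|\le6\sqrt{\gamma r'}$ and $\gamma r'\ge C_1$. Apply the Markov property of the reversed walk, inequality (8) at $w$, and Part 2 of Lemma 1. If $C_1$ is large enough, they show that $E_w$ has conditional probability at least

$$p_{r'}(u_w-y)\,\eta\ge\frac{c\eta}{\gamma r}.$$

The stages of $G'$ are within $b$ of each other. By considering the latest $E_w$ that occurs, we see that at most $1/\eta$ of these events can occur together. Their union thus has conditional probability at least $c\eta^2|G'|/(\gamma r)$.

On the intersection of this union with $E$, we have $Y_b(t')\ge Y_a(t')+1$, and hence $1/Y_a(t')-1/Y_b(t')\ge\eta^2/2$. Using (10), we conclude that

$$2\bar\Delta\ge\Delta(t')\ge\frac{c\eta^5|G'|}{\gamma r}\ge\frac{c\eta^5|A|}{\gamma d}.$$

Multiplying by $|A|$ completes the proof. **Q.E.D.**

### 3.3 Decomposition into Windows

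Call $(d_0,b)$ *admissible* if both entries are powers of two, $\gamma d_0\ge1$, and $4d_0\le b\le n$. Given such a pair, choose an offset $o$ uniformly from $\{0,\dots,b-1\}$, independently of the walk. Divide time into the windows $(o+jb,\,o+(j+1)b]$.

Let $\mathcal G$ be the $\sigma$-field generated by $o$, the positions $X_{o+jb}$, and the sums in $\mathbb Z^2$ of the increments over each window. Given $\mathcal G$, the pieces of the path in different windows are independent. Let $q_j$ be the conditional probability, given $\mathcal G$, of an encounter in window $j$.

**Lemma 5** *We have*

$$e^\sigma\,\mathbf P(\tau>H)\ge1+\sigma-\sum_j\mathbf Eq_j-4(1+\sigma)\sum_j\mathbf Eq_j^2.$$

**Proof.** By conditional independence, $\mathbf P(\tau>H)=\mathbf E\prod_j(1-q_j)$. It suffices to prove the pointwise inequality

$$e^\sigma\prod_j(1-q_j)\ge1+\sigma-\sum_jq_j-4(1+\sigma)\sum_jq_j^2.$$

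If some $q_j$ exceeds $1/2$, the right side is negative. Otherwise, use $1-q\ge e^{-q-q^2}$ for $0\le q\le1/2$, followed by $e^y\ge1+y$. **Q.E.D.**

**Lemma 6** *Let $(d_0,b)$ be admissible. Then*

$$\sum_j\mathbf Eq_j\le\frac1n\sum_{t=1}^H\nu_{d_0}(t)+\frac{2\sigma d_0}b. \tag{11}$$

*Suppose also that $F\subset\{1,\dots,H\}$ and $\omega:F\to[0,\infty)$ satisfy $|A|^2\le\gamma d\sum_{t\in A}\omega(t)$ for all $d\in[d_0,b]$ and all $d$-clusters $A\subset F$. Then*

$$\sum_j\mathbf Eq_j^2\le\frac Cn\sum_{t\in F}\omega(t)+\frac2n\sum_{t\le H,\ t\notin F}\nu_{d_0}(t)+\frac{4\sigma d_0}b. \tag{12}$$

**Proof.** Let $W_j$ count the encounters in window $j$. With the convention $0/0=0$,

$$q_j=\sum_{t\text{ in window }j}\mathbf E\big[\mathbf 1\{X_t=u_t\}/W_j\mid\mathcal G\big]. \tag{13}$$

Call $t$ *marginal* if it is among the first $d_0$ or the last $d_0$ stages of its window. This has probability $2d_0/b$. Given $o$, the term for a marginal stage has mean at most $1/n$. For any other stage $W_j\ge Y_{d_0}(t)$, so its term has mean at most $\nu_{d_0}(t)/n$. This proves (11).

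Put $g_t=\mathbf P(X_t=u_t\mid\mathcal G)$. Let $\Lambda_j$ be the sum of $g_t$ over the nonmarginal stages of $F$ in window $j$, and let $q_j'$ be the sum of the terms of (13) over all other stages. Since $q_j\le\Lambda_j+q_j'$ and $q_j'\le1$, we have $q_j^2\le2\Lambda_j^2+2q_j'$. The terms $2q_j'$ contribute at most the last two terms of (12). It remains to prove

$$\sum_j\mathbf E\Lambda_j^2\le\frac Cn\sum_{t\in F}\omega(t). \tag{14}$$

Fix $o$, and relabel one window as $(0,b]$. Its nonmarginal stages split into the blocks $(d,2d]$ and $(b-2d,b-d]$, for $d=d_0,2d_0,\dots,b/4$. We claim that any two stages $s,t$ in the same block of length $d$ satisfy

$$\mathbf E[g_sg_t\mid o]\le\frac C{n\ell_d^2}\,e^{-|u_s-u_t|/(6\ell_d)}. \tag{15}$$

By time reversal, we may assume that $s,t\in[d,2d]$. Given that the displacement over the window is $z$, the displacement at time $t$ has law

$$\pi_t(y\mid z)=\bar p_t(y)\,\bar p_{b-t}(z-y)/\bar p_b(z).$$

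The initial position is uniform and independent of the increments. Therefore

$$\mathbf E[g_sg_t\mid o]=\frac1n\sum_{v\equiv u_s-u_t}\ \sum_{z,y}\bar p_b(z)\,\pi_s(y+v\mid z)\,\pi_t(y\mid z), \tag{16}$$

where $z$ ranges over the support of $\bar p_b$. Since $t\le b/2$, Lemma 1 gives

$$\bar p_b(z)\,\pi_t(y\mid z)\le C\ell_d^{-2}\ell_b^{-2}\,e^{-|y|/(2\ell_t)}\,e^{-|z|/(2\ell_b)}.$$

Fix $v$, and consider the terms of (16) with $|y|\ge|v|/2$. For these, the first exponential is at most $e^{-|v|/(6\ell_d)}$. The sum of $\pi_s(y+v\mid z)$ over $y$ is at most one, and the sum of $\ell_b^{-2}e^{-|z|/(2\ell_b)}$ over $z$ is bounded. So these terms contribute at most $C\ell_d^{-2}e^{-|v|/(6\ell_d)}$ to the inner sum. The remaining terms have $|y+v|\ge|v|/2$, and obey the same bound after exchanging $s$ and $t$. Summing over $v$ by (3) proves (15).

Partition the continuous torus into equal squares whose side lies between $\sqrt{\gamma d}/2$ and $\sqrt{\gamma d}$. For each square $Q$, let $A_Q$ be the set of stages of $F$ in the block whose cells lie in $Q$. Each $A_Q$ is a $d$-cluster. Since $\gamma d\le\ell_d^2\le2\gamma d$, the bound (15) decays exponentially in the number of squares separating the two cells. Using $2|A_Q||A_{Q'}|\le|A_Q|^2+|A_{Q'}|^2$, we obtain

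$$\mathbf E\Big[\Big(\sum_{t\in F\cap\text{block}}g_t\Big)^2\,\Big|\,o\Big]\le\frac C{n\gamma d}\sum_Q|A_Q|^2\le\frac Cn\sum_{t\in F\cap\text{block}}\omega(t).$$

The sum of $\sqrt{d/b}$ over the blocks of a window is bounded. By the Cauchy–Schwarz inequality,

$$\Lambda_j^2\le C\sum_{\text{blocks}}\sqrt{b/d}\,\Big(\sum_{t\in F\cap\text{block}}g_t\Big)^2.$$

Finally, average over $o$. A given stage falls in a block of length $d$ with probability $2d/b$, and $\sum_d\sqrt{b/d}\,(2d/b)\le C$. This proves (14). **Q.E.D.**

### 3.4 The Lower Bound

**Proposition 2** *Under Assumption A, for every $N\ge2$, every $\gamma\in(0,1]$, every policy, and every $H\ge0$,*

$$\mathbf P(\tau>H)\ge e^{-H/n}\Big(1-\frac{C(1+H/n)^{19}}{\gamma\log^2N}\Big). \tag{17}$$

*Consequently, $J^*\ge n(1-C\varepsilon)$.*

**Proof.** It suffices to treat a fixed sequence and $H\ge1$. Set $\eta=1/(64(1+\sigma))$. Suppose that $a$ is a power of two and that $a$, $k$, and $b=4^ka$ satisfy the hypotheses of Lemma 4. Apply Lemma 6 with $d_0=2^ka$, with $F$ the set of fresh stages, and with the weights $\omega$ supplied by Lemma 4.

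We have $\nu_{d_0}\le\nu_a$. A stage that is not fresh has $\nu_b(t)<2\eta\le1/2$, and therefore

$$\nu_a(t)=\Delta(t)+\nu_b(t)\le\Delta(t)+4\eta\big(1-\nu_b(t)\big).$$

The mean of $\Delta$ over all stages is $e(b)-e(a)$. Thus (11) and (12) give

$$\sum_j\mathbf Eq_j\le\sigma\big(1-e(a)+2^{1-k}\big),$$

$$\sum_j\mathbf Eq_j^2\le\sigma\Big(8\eta\,e(b)+C\eta^{-5}\big(e(b)-e(a)\big)+\frac C{\gamma k^2}\Big).$$

Substitute these bounds into Lemma 5, noting that $32(1+\sigma)\eta=1/2$. We obtain

$$e^\sigma\,\mathbf P(\tau>H)\ge1+\sigma\Big[\frac{e(a)}2-B\big(e(b)-e(a)\big)-\frac B{\gamma k^2}\Big], \tag{18}$$

where $B=C_2(1+\sigma)^6$. We take the absolute constant $C_2\ge1$ large enough that $k\ge\sqrt{2B}$ implies $2^{k/2}\ge C_1/\eta$.

It remains to choose $a$ and $k$. Put

$$\delta=\frac{2^{16}B^3}{\gamma\log^2N}.$$

If $\delta>1$, then (17) holds trivially for a suitable $C$. Assume therefore that $\delta\le1$, which implies $\gamma N\ge1$ and $N\ge4$. Let $a_0$ be the power of two in $[N,2N)$, and define recursively

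$$y_i=e(a_i)+\delta,\qquad k_i=\Big\lceil\sqrt{4B/(\gamma y_i)}\,\Big\rceil,\qquad a_{i+1}=4^{k_i}a_i.$$

Since $\delta\le y_i\le2$, each $k_i$ is at least $\sqrt{2B}$. For the same reason, there is a first index $i$ with

$$y_{i+1}\le\Big(1+\frac1{4B}\Big)y_i.$$

For $j\le i$ we have $y_j\ge\delta(1+1/(4B))^j$. Hence

$$\sum_{j\le i}k_j\le4\sqrt{\frac B{\gamma\delta}}\ \sum_{j\ge0}\Big(1+\frac1{4B}\Big)^{-j/2}\le\frac{64B^{3/2}}{\sqrt{\gamma\delta}}=\frac{\log N}4.$$

It follows that $a_{i+1}\le2N^{3/2}\le n$. So (18) applies with $a=a_i$, $b=a_{i+1}$, and $k=k_i$.

Each of the two terms subtracted in the bracket of (18) is at most $y_i/4$. The bracket is therefore at least $(e(a_i)-y_i)/2=-\delta/2$, which proves (17).

Finally, sum (17) over $H$, using $\sum_He^{-H/n}\ge n$ and $\sum_He^{-H/n}(1+H/n)^{19}\le Cn$. This gives $n-J^*\le Cn/(\gamma\log^2N)$. Since also $n-J^*\le n$, the last assertion follows. **Q.E.D.**

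## 4 Examples

Propositions 1 and 2 together prove (1). We now compare this saving with what two familiar policies achieve. We use the following consequence of Section 3.3.

**Lemma 7** *Let $(d_0,b)$ be admissible, and let $\xi\ge d_0/b$. Suppose that $F\subset\{1,\dots,H\}$ omits at most $\xi(n+H)$ stages. Suppose also that, for all $d\in[d_0,b]$, every $d$-cluster in $F$ has at most $\xi\gamma d$ elements. Then, for an absolute constant $C_3$,*

$$\mathbf P(\tau>H)\ge e^{-\sigma}\big(1-C_3\xi(1+\sigma)^2\big). \tag{19}$$

**Proof.** Taking $\omega=\xi$ in (12) gives $\sum_j\mathbf Eq_j^2\le C\xi(1+\sigma)$. The union bound gives $\sum_j\mathbf Eq_j\le\sigma$. Apply Lemma 5. **Q.E.D.**

### 4.1 The Myopic Policy, $\mu_0$

The myopic policy avoids the neighborhoods of its recent inspections. We show that this prevents the concentration needed to improve on random search.

**Proposition 3** *Suppose that Assumption A holds and that $\gamma=N^{-o(1)}$. Then, for any rule for breaking ties, $n-J_{\mu_0}=o(\varepsilon n)$. Consequently, $J_{\mu_0}-J^*=\Theta(\varepsilon n)$. If also $\gamma\log^2N\to0$, then $J_{\mu_0}/J^*\to2$.*

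**Proof.** Let $\rho_t(v)=n\,\mathbf P(X_t=v,\ \tau\ge t)$ and $M_t=\max_v\rho_t(v)=\rho_t(u_t)$. Then $M_1=1$, and we set $M_t=1$ for $t\le0$. For $1\le s<t$,

$$M_t\le\sum_{y\ne u_s}\rho_s(y)\,p_{t-s}(u_t-y)\le M_s\big(1-p_{t-s}(u_t-u_s)\big). \tag{20}$$

In particular, $M_t$ is nonincreasing.

Put $L=\lfloor\sqrt N\rfloor$. Call stage $t$ *irregular* if $p_{t-s}(u_t-u_s)\ge1/N$ for some stage $s$ with $0<t-s\le L$, and *regular* otherwise. For an irregular stage, (20) gives $\log M_{t-L}-\log M_t\ge1/N$. Summing over $t$, we find that the number of irregular stages up to $H$ is at most

$$N^{3/2}\log(1/M_H). \tag{21}$$

Suppose now that $(d_0,b)$ is admissible, that $\xi\ge\max\{d_0/b,N^{-1/2}\}$, and that

$$\text{every $d$-cluster of regular stages has at most $\xi\gamma d$ elements, for $d_0\le d\le b$.} \tag{22}$$

We claim that $J_{\mu_0}\ge n(1-C\xi)$. To see this, we prove (19) by induction on $H$, for as long as $C_3\xi(1+\sigma)^2\le1/2$. It is trivial for $H=0$. If it holds at $H-1$, then

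$$M_H\ge\mathbf P(\tau>H-1)\ge e^{-\sigma}/2.$$

By (21), at most $N^{3/2}(1+\sigma)\le\xi(n+H)$ stages up to $H$ are irregular. Lemma 7, applied to the regular stages, now gives (19) at $H$. For all remaining $H$, inequality (19) holds trivially with $2C_3$ in place of $C_3$. Summing over $H$ proves the claim.

We verify (22) for two choices of parameters.

First, fix $\xi\le1/4$ to be a power of $1/2$. Choose powers of two $d_0$ and $b$ with

$$16/\xi^2\le\gamma d_0<32/\xi^2,\qquad b=d_0/\xi. \tag{23}$$

Then $\gamma b$ is bounded, and $b\le L$ for large $N$. Let $s<t$ belong to a $d$-cluster, with $t-s\ge\sqrt{\gamma d}$. The walk can go from $u_s$ to $u_t$ by making $|u_t-u_s|\le\sqrt{\gamma d}$ prescribed moves and then staying still. Since $1-8\gamma/9\ge9^{-\gamma}$,

$$p_{t-s}(u_t-u_s)\ge(\gamma/9)^{\sqrt{\gamma b}}\,9^{-\gamma b}=N^{-o(1)}.$$

Thus $t$ is irregular when $N$ is large. A cluster of regular stages therefore has at most $\sqrt{\gamma d}+1\le\xi\gamma d$ elements, which is (22). Since $\xi$ can be arbitrarily small, $n-J_{\mu_0}=o(n)$.

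Second, fix $\kappa\ge1$. Let $a$, $d_0$, and $b$ be the largest powers of two not exceeding $N^{1/8}$, $N^{1/4}$, and $N^{1/2}$, respectively. Then $\gamma a\to\infty$. For large $N$, Part 2 of Lemma 1 gives

$$p_r(z)\ge c_\kappa/\sqrt N\ge1/N\qquad\text{whenever }a\le r\le b\text{ and }|z|\le\kappa\sqrt{\gamma r}.$$

Every $d$-cluster of regular stages with $d\in[d_0,b]$ therefore satisfies the separation hypothesis in Part 2 of Lemma 3. For large $N$, this yields (22) with $\xi=C/(\kappa^2\gamma\log^2N)$. Since $\kappa$ can be arbitrarily large, $n-J_{\mu_0}=o(n/(\gamma\log^2N))$.

The two estimates together give $n-J_{\mu_0}=o(\varepsilon n)$. The other assertions follow from Propositions 1 and 2. **Q.E.D.**

By (2), the ratio $J_{\mu_0}/J^*$ is always less than two, so the limit in Proposition 3 is the largest possible.

### 4.2 The Row-by-Row Sweep

Consider the policy that inspects the rows in cyclic order, each from left to right. It is optimal for a motionless target, but it tolerates much less motion than a dyadic sweep.

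**Proposition 4** *Under Assumption A, if $\gamma N\to\infty$, then the row-by-row sweep costs at least $(1-o(1))n$.*

**Proof.** Fix $\xi\le1/4$ to be a power of $1/2$, and choose $d_0$ and $b$ as in (23). For large $N$ we have $b\le N$. Any $d\le b$ consecutive stages then inspect distinct cells in at most two rows. For $d\in[d_0,b]$, a $d$-cluster thus has at most $2(\sqrt{\gamma d}+1)\le\xi\gamma d$ elements. Apply Lemma 7 with no stages omitted, sum over $H$, and let $\xi$ tend to zero. **Q.E.D.**

In the range $1/N\ll\gamma\ll1/\log^2N$, the row-by-row sweep therefore costs asymptotically at least twice as much as the dyadic sweeps of Proposition 1.

### 4.3 A Target that Dodges

Finally, take $\gamma=1$ and restore the divide-by-two rule of [14], keeping the rest of our model. If the searched cell lies in the target's $3\times3$ neighborhood, the target now enters it with probability $1/17$, and enters each of the other eight cells with probability $2/17$. An independent uniform inspection succeeds with probability $9/(17n)$, so random search costs $17n/9$.

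**Proposition 5** *In this model, for every $N\ge7$, the optimal cost is at most $918/925$ times the cost of random search.*

**Proof.** Repeat the following independently: choose $u$ uniformly, inspect $u$, and then inspect $u+(2,0)$. At the start of each pair, the target is uniform relative to $u$. For $j\ne0$, taken as a shortest representative, the probability that it is at $u+j$ after the first stage is

$$\frac1n\Big(1+\frac{(3-|j_1|)_+(3-|j_2|)_+}{153}\Big).$$

Indeed, the numerator counts the cells in both the neighborhood of $u$ and that of $u+j$, and $2/17-1/9=1/153$.

Over the neighborhood of $(2,0)$, these numerators sum to $21$. The pair of inspections thus succeeds with probability $p=(18+21/153)/(17n)$. The cost is at most $2/p=(918/925)(17n/9)$. **Q.E.D.**

Herding therefore yields a relative saving that stays bounded away from zero as $N$ grows. By Proposition 2, no policy achieves this against the same walk without dodging.

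## 5 Conclusions

We have determined the order of the value of planning in blind search for a random walk on the torus, starting from the uniform prior. Under Assumption A, our results are as follows.

(i) For large $N$, the optimal saving over random search is of order $N^2\min\{1,1/(\gamma\log^2N)\}$. Randomly translated dyadic sweeps of suitable density attain this order.

(ii) The optimal cost is asymptotic to $N^2/2$ when $\gamma\log^2N\to0$, and to $N^2$ when $\gamma\log^2N\to\infty$.

(iii) When $\gamma=N^{-o(1)}$, the myopic policy obtains a vanishing fraction of the optimal saving.

We have not identified sharp constants in (1), or the limit of $J^*/N^2$ when $\gamma\log^2N$ tends to a positive number. The analysis also does not cover the boundary, nonuniform weights, or noisy sensor of Patek's full example. For the dodging target, Proposition 5 gives a constant-factor saving but does not determine its optimal size.
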